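# The Minimax Rate for One Component of an Additive Quantile Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how accurately one component of an additive quantile model can be estimated when the input dimension $d$ grows with the sample size $n$. The covariates are independent and uniform, and the components have $r$ bounded derivatives. The conditional density of the noise is only assumed to be bounded, and bounded away from zero near the quantile. We show that the minimax squared error, whenever it is below one, is

$$n^{-\frac{2r}{2r+1}}+d^{\frac{2r+1}{4r+1}}n^{-\frac{4r}{4r+1}}+\Big(d\,n^{-\frac{2r}{2r+1}}\Big)^{3/2}.$$

Hence a component can be estimated as well as if the others were known exactly when $d$ is at most about $n^{2r/(2r+1)^2}$. For one coefficient in linear quantile regression, the minimax squared error is $\sqrt d/n+(d/n)^{3/2}$.

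**Keywords:** Additive models, nonparametric quantile regression, oracle property, minimax rates.

## 1 INTRODUCTION

Quantile regression asks very little of the noise. Moments need not exist, and the noise law may change arbitrarily with the covariates. Additive models complement this robustness with interpretability, since each covariate contributes one curve that can be plotted and read separately.

Zhang, Ritscher and Madrid Padilla (2023) combined these ideas in quantile additive trend filtering, building on Sadhanala and Tibshirani (2019) and Madrid Padilla and Chatterjee (2022). They allow the dimension to grow and assume no smoothness of the noise density. Their theorems bound the error of the *sum* of the fitted components. Their data analysis, like most uses of additive models, draws its conclusions from *individual* components.

For a conditional mean with independent covariates, individual components cause no difficulty, because errors in the other components average out. For a conditional quantile, those errors are convolved with the noise, and convolution moves a quantile. If the density is merely bounded, the displacement can be as large as the combined error of all the other components. We determine how much of this displacement an estimator can remove.

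### 1.1 Summary of Contributions

We prove upper and lower bounds that match up to logarithms for every $d$ and every smoothness order $r$. The rate has three terms:

1. The univariate rate, which would be paid even if the other components were known.
2. The squared size of the largest additive signal that can escape detection.
3. The power $3/2$ of the usual squared error $dn^{-2r/(2r+1)}$ for the whole function.

The lower bound shows that the oracle property fails for every estimator long before the whole function becomes hard to estimate. For $r=2$ it fails beyond $d=n^{4/25}$, while consistency remains possible up to $d=n^{4/5}$.

The upper bound shows that most of the displacement can nevertheless be removed, although the density may be discontinuous and arbitrarily heteroscedastic. To our knowledge, neither bound was known. Related work is reviewed in Appendix F.

## 2 COMPONENT ESTIMATION IN ADDITIVE QUANTILE MODELS

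### 2.1 Notations

The inner product and norm of $L_2([0,1]^d)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write an additive function as $g=\int g+\sum_jg_j(x_j)$ with $\int g_j=0$, and $\Pi$ is the orthogonal projection onto additive functions. For a function $F(x,y)$, we put $F[g](x)=F(x,g(x))$. The letter $Z$ denotes an independent standard normal variable.

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log n)^Cb$. Constants depend only on the parameters $r,\tau,B$ below. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. An inequality between functions holds *essentially* if it fails only on a set of $x$ of negligible measure. By Bernstein's inequality, for additive $g$,

$$\|g\|\le\ell\ \text{ and }\ \max_j\|g_j\|_\infty\le\ell\quad\Longrightarrow\quad|g|\le\ell\log^2n\ \text{ essentially}.\tag{1}$$

### 2.2 Model and Data Description

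Fix $\tau\in(0,1)$ and $B\ge4/\min(\tau,1-\tau)$. We observe i.i.d. pairs $(X^i,Y^i)$ with law $P$, where $X^i$ is uniform on $[0,1]^d$ and

$$Y^i=f_0(X^i)+\epsilon^i,\qquad \mathbb P(\epsilon^i\le0\mid X^i)=\tau .$$

**Assumption 2.1.** The function $f_0$ is additive, $|\int f_0|\le1$, and $f_{0j},f_{0j}',\dots,f_{0j}^{(r-1)}$ are $1$-Lipschitz for every $j$. Here $r\ge1$ is an integer. We use the label $r=\infty$ for the linear model, in which $f_{0j}(x_j)=\beta_j(x_j-\frac12)$ with $|\beta_j|\le1$.

**Assumption 2.2.** For every $x$, the law of $\epsilon^i$ given $X^i=x$ has a density that is at most $B$ everywhere and at least $1/B$ on $[-1/B,1/B]$.

Let $\mathcal P$ be the set of such laws, and define

$$\mathcal R(n,d)=\inf_{\widehat f_1}\sup_{P\in\mathcal P}\mathbb E\|\widehat f_1-f_{01}\|^2 .$$

Write $F_P(x,y)=P(Y\le y\mid X=x)$. Let $G_P(x,\cdot)$ equal $F_P(x,\cdot)-\tau$ within distance $1/B$ of $f_0(x)$, continued with slope one outside. Then $G_P[f_0]=0$, and all slopes of $G_P$ in $y$ lie in $[1/B,B]$.

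Our bounds involve

$$\alpha=n^{-\frac r{2r+1}},\qquad\sigma=\sqrt d\,\alpha,\qquad\gamma^2=d^{\frac{2r+1}{4r+1}}n^{-\frac{4r}{4r+1}},\qquad\eta=\alpha+\gamma+\sigma^{3/2}.$$

For $r=\infty$ the exponents are replaced by their limits. Note that $\gamma\le\sigma$.

### 2.3 Multiscale Representation

Let $\mathcal A_k$ consist of the additive functions whose components are polynomials of degree less than $r$ on each dyadic interval of length $2^{-k}$. Let $\Pi_k$ be the projection onto $\mathcal A_k$.

We use the piecewise polynomial orthonormal wavelet basis $(\phi_\lambda)$ whose levels $0,\dots,k$ span $\mathcal A_k$. Level $0$ contains the constant. A basis function of level $k$ depends on one coordinate, is supported on an interval of length $O(2^{-k})$, and has supremum and total variation $O(2^{k/2})$. Within one level and coordinate, the supports have bounded overlap. We write $g_\lambda=\langle g,\phi_\lambda\rangle$.

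By Taylor's formula, functions satisfying Assumption 2.1 obey

$$|g_\lambda|\le C_02^{-k(r+1/2)}\quad\text{at level }k.\tag{2}$$

Choose $2^{k_0}\asymp n^{1/(2r+1)}$. Levels up to $k_0$ are *coarse*. An additive function is *regular* if (2) holds at all higher levels. Put

$$b_k=\sqrt d\,2^{-kr},\qquad\kappa_k=d2^k/n,$$

and let $k_1$ be the first $k\ge k_0$ with $b_k\le\eta$. For regular $g$ and $k\ge k_0$, we have $\|g-\Pi_kg\|\lesssim b_k$, and $|g-\Pi_kg|\lessapprox b_k$ essentially. When $\sigma\le1$, the definitions give

$$b_k\kappa_k\lesssim\sigma^3\quad(k_0\le k\le k_1),\qquad\kappa_{k_1}\lesssim\eta,\qquad\frac{\sigma}{\sqrt n}\lesssim\frac{\sqrt{d2^{k_1}}}n\lesssim\eta^2.\tag{3}$$

Let $\mathrm{Cl}(g)\in\mathcal A_{k_1}$ keep the coarse coefficients of $g$ and clip those of levels $k_0<k\le k_1$ to the range (2).

For $r=\infty$, let $\mathcal A_0$ and the regular functions be the affine functions, and take $k_0=k_1=0$ and $b_0=\sigma$. All approximation errors then vanish, and (3) still holds.

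## 3 MAIN RESULTS

### 3.1 Upper Bound

**Theorem 3.1.** *For all $n\ge3$ and $d\ge1$, there is an estimator such that*

$$\sup_{P\in\mathcal P}\mathbb E\max_{1\le j\le d}\|\widehat f_j-f_{0j}\|^2\lessapprox\min\{1,\eta^2\}.$$

**Remark.** Bounding the error of a component by that of the whole function gives $\sigma^2$. Theorem 3.1 improves on this by a power of $n$ whenever $d$ and $1/\sigma$ both grow polynomially.

### 3.2 Lower Bound and the Oracle Property

**Theorem 3.2.** *For all sufficiently large $n$ and all $d\ge1$, we have $\min\{1,\eta^2\}\lessapprox\mathcal R(n,d)$.*

**Remark.** The two theorems give the following regimes, up to logarithms. Put

$$d_1=n^{\frac{2r}{(2r+1)^2}},\qquad d_2=n^{\frac{2r(4r-1)}{(2r+1)(8r+1)}}.$$

| Dimension | $\mathcal R(n,d)$ |
|---|---|
| $d\le d_1$ | $n^{-2r/(2r+1)}$, the oracle rate |
| $d_1\le d\le d_2$ | $d^{(2r+1)/(4r+1)}n^{-4r/(4r+1)}$ |
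| $d_2\le d\le n^{2r/(2r+1)}$ | $(dn^{-2r/(2r+1)})^{3/2}$ |

For $r=1$ the middle regime is empty. In the linear model, the minimax root mean squared error for one coefficient is $d^{1/4}n^{-1/2}+(d/n)^{3/4}$. Any polynomial growth of $d$ therefore rules out root-$n$ estimation.

**Remark.** The obstruction is specific to quantiles. If $f_0$ were the conditional mean, with $\|f_0\|\le1$ and bounded noise, then a series regression of $Y$ on $X_1$ alone would attain $\alpha^2$ for every $d$. The laws used to prove Theorem 3.2 have $\|f_0\|\le1$ and bounded noise.

**Remark.** Assumption 2.1 implies $TV(f_{0j}^{(r-1)})\le1$, and Assumption 2.2 implies the noise condition of Zhang et al. (2023). Theorem 3.2 therefore also applies to these larger total variation models, and in particular to quantile additive trend filtering. Theorem 3.1 is proved only under Assumptions 2.1 and 2.2.

## 4 ESTIMATION ALGORITHM

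By the minimax theorem, it suffices to attain the rate on average under each finitely supported prior on $\mathcal P$. The idea is that, at a typical $x$, the remaining uncertainty about $f_0(x)$ is nearly Gaussian, with one standard deviation $t$ for all $x$. If $t$ were known, the predictive distribution would identify the center of this Gaussian. A quadratic statistic then identifies $t$.

**Algorithm 1.** The inputs are a finitely supported prior $\pi$ and six independent subsamples of size $n$.

1. From subsamples 1–3, compute the set $\mathcal C$ of Lemma B.1. Let $\pi'$ be the posterior conditioned on $\mathcal C$. Return zero if $\mathcal C$ is empty.
2. Update $\pi'$ with the first $N$ points of subsample 4, where $N$ is given by Lemma B.3. Let $\bar F$ and $\bar G$ be the posterior means of $F_P$ and $G_P$.
3. For $u\ge0$, define $q_u$ and $\theta(u)$ by
$$\mathbb E_Z\bar G(x,q_u(x)+uZ)=0,\qquad\theta(u)=\int\mathbb E_Z\{Z\bar G(x,q_u(x)+uZ)\}\,dx.$$
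4. Put $g=\mathrm{Cl}(q_0)$. On each of subsamples 5 and 6, average the vector $(\bar F[g](X^i)-\mathbb 1\{Y^i\le g(X^i)\})\phi_\lambda(X^i)$, indexed by the $\lambda$ of level at most $k_1$. Let $U$ be the inner product of the two averages.
5. Solve $\theta(\widehat t)=\sqrt{\max(U,0)}$ and return the components of $\Pi q_{\widehat t}$.

This procedure serves to prove attainability. It depends on the prior, and we do not claim that it is computationally efficient.

## 5 CONCLUSION

We found the minimax rate for one component of an additive quantile model, and for one coefficient of a linear quantile model, without smoothness of the noise density. It remains open whether a polynomial-time method attains these rates. The exact logarithmic factors, matching upper bounds over total variation balls, and dependent designs are also open.

# Appendix

## A CONTRIBUTION OF PROOF TECHNIQUES

Taylor expansion of the conditional distribution function is unavailable under Assumption 2.2. Lemma B.2 replaces it. That lemma shows that a Lipschitz nonlinearity, after projection, acts almost affinely on a random additive function with small components and no preferred direction. It builds on the phenomenon of typical Gaussian projections (Sudakov, 1978; Diaconis and Freedman, 1984).

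To apply it under an arbitrary prior, we reveal a small amount of information about $P$, as in the pinning arguments of Montanari (2008) and Eldan (2020). The estimator never sees this information. An entropy chain rule in the style of Yang and Barron (1999) shows that it barely changes the predictive distribution. The equations in Step 3 of Algorithm 1 resemble state evolution for M-estimators (Donoho and Montanari, 2016).

The lower bounds use oscillating perturbations familiar from deconvolution (Fan, 1991), together with the random-sign priors of nonparametric testing (Ingster and Suslina, 2003).

## B SUPPLEMENTARY LEMMAS FOR THEOREM 3.1

We may assume that $n$ is large and that $\sigma\le(\log n)^{-K}$ for a large constant $K$, since otherwise the zero estimator suffices. In particular $d\le n$. Put $\varsigma=\eta^{2/3}$, so that

$$\sigma\le\varsigma\lesssim\sigma^{2/3},\qquad\varsigma\sigma^2\le\eta^2,\qquad n\varsigma^3\ge1.$$

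Fix a finitely supported prior $\pi$. We write $f,F,G$ for the objects $f_0,F_P,G_P$ belonging to $P$, and $f',F',G'$ for those belonging to $P'$.

Whenever we exchange $G[g]$ with $F[g]-\tau$, the function $g$ is polynomially bounded and $|g-f|\lessapprox\varsigma$ essentially. The difference then has negligible norm. If $g$ involves $Z$, we first discard $|Z|>\log n$.

**Lemma B.1 (Localization).** *Three subsamples determine a set $\mathcal C\subset\operatorname{supp}\pi$ that contains the true law with probability at least $1-n^{-2}$, and a regular function $f^\circ$, such that the following hold for all $P,P'\in\mathcal C$.*

(a) *$\|f-f^\circ\|\lessapprox\sigma$ and $\max_j\|f_j-f^\circ_j\|_\infty\lessapprox\varsigma$.*

(b) *If $g,g'$ are regular, $|g-g'|\le\ell$ essentially, and $k_0\le k\le k_1$, then*
$$\|\Pi_k\{(F-F')[g]-(F-F')[g']\}\|\lessapprox\sqrt{\ell\kappa_k}+\eta.$$

(c) *The coarse coefficients of $(F-F')[f^\circ]$ are bounded in absolute value by a fixed $\nu\lessapprox n^{-1/2}$.*

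*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of events of VC dimension $v\ge1$, with probability at least $1-n^{-3}$, every $E$ in the class satisfies

$$|\sqrt{P_n(E)}-\sqrt{P(E)}|\le C\sqrt{v\log n/n},$$

where $P_n$ is the empirical law. To *prune* by a class means to discard the laws that violate this inequality. Any two survivors satisfy

$$|P(E)-P'(E)|\lessapprox\sqrt{v\{P(E)+P'(E)\}/n}.\tag{4}$$

*First subsample.* For each $k_0\le k\le k_1$, prune by the events $\{\psi(x)>0,\ g(x)<y\le g'(x)\}$ with $\psi,g,g'\in\mathcal A_k$, also allowing $g=-\infty$. Here $v\lesssim d2^k$.

Let $\psi\in\mathcal A_k$ have norm one, so that $\|\psi\|_\infty\lesssim\sqrt n$. If $|g-g'|\le\ell$ essentially, the event $\{\psi>z,\ g<y\le g'\}$ has probability at most $B\ell\min(1,z^{-2})$, up to a negligible amount. Integrate (4) over $z>0$, and repeat with $-\psi$ and with $g,g'$ exchanged. For $g,g'\in\mathcal A_k$ this gives

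$$\|\Pi_k\{(F-F')[g]-(F-F')[g']\}\|\lessapprox\sqrt{\ell\kappa_k}+n^{-1}.\tag{5}$$

The same argument with $g=-\infty$ gives $\|\Pi_k(F-F')[g']\|\lessapprox\sqrt{\kappa_k}$.

For (b), pass from $g$ to $g'$ along the chain

$$g,\ \Pi_{k_1}g,\ \dots,\ \Pi_kg,\ \Pi_kg',\ \dots,\ \Pi_{k_1}g',\ g'.$$

The end links cost $O(\eta)$ because $F$ and $F'$ are $B$-Lipschitz. By (5), up to logarithms, a link at level $l>k$ costs $\sqrt{b_l\kappa_l}+n^{-1}$, and the middle link costs $\sqrt{(\ell+b_k)\kappa_k}+n^{-1}$. Now (3) proves (b).

Next let $\Delta=f-f'$. The function $F'[f]-\tau=(F'-F)[f]$ has norm at most $B\|\Delta\|$. Replacing $f$ by $\Pi_{k_0}f$ shows that its projection on $\mathcal A_{k_0}$ has norm $\lessapprox\sigma$. Since $\|\Delta-\Pi_{k_0}\Delta\|\lesssim\sigma$, we get

$$\int\min(|\Delta|,\Delta^2)\lesssim\langle\Delta,F'[f]-\tau\rangle\lessapprox\sigma\|\Delta\|.$$

The components of $\Delta$ are independent and bounded, so $\int\Delta^4\lesssim\|\Delta\|^4+\|\Delta\|^2$. Hence half of $\int\Delta^2$ comes from $\{|\Delta|\le C(1+\|\Delta\|)\}$, and the left side is at least $c\|\Delta\|^2/(1+\|\Delta\|)$. Thus $\|f-f'\|\lessapprox\sigma$.

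*Second subsample.* Let $f^*$ be the quantile function of a survivor. Prune by the events $\{x_j\in I,\ y\le f^*(x)+c\}$, over all $j$, intervals $I$ and reals $c$. Here $v\lesssim\log n$.

Given $j$ and $z$, take $I\ni z$ of length $\varsigma$ and $c=f_j(z)-f^*_j(z)$. The components are Lipschitz, and the other coordinates contribute $\lessapprox\sigma$ in $L_2$ to $f^*-f$ and $f^*-f'$. For this event $E$ it follows that

$$|P(E)/\varsigma-\tau|\lessapprox\varsigma,\qquad\min\{|f_j(z)-f'_j(z)|,1\}\lessapprox|P'(E)/\varsigma-\tau|+\varsigma.$$

By (4), $|P(E)-P'(E)|/\varsigma\lessapprox(n\varsigma)^{-1/2}\le\varsigma$. This proves (a), with $f^\circ$ the quantile function of any current survivor.

*Third subsample.* Repeat the last pruning with $f^\circ$ in place of $f^*$. A basis function of level $k$ is a signed mixture, of total mass $O(2^{k/2})$, of indicators of intervals of length $O(2^{-k})$. So (4) gives (c). ∎

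**Lemma B.2 (Linearization without derivatives).** *Let $\Gamma(x,y)$ be $B$-Lipschitz in $y$, and put*

$$M_u(x)=\mathbb E_Z\Gamma(x,uZ),\qquad w_u(x)=\mathbb E_Z\partial_y\Gamma(x,uZ),\qquad\bar w_u=\int w_u,$$

*with $w_0=1$. Let $D$ be a random additive function whose constant term and components are bounded by $\delta$. Suppose that $\mathbb E\langle D,v\rangle^2\le\delta^2\|v\|^2$ for all $v$. Then*

$$\|\mathbb E\{\Gamma[D]-M_{\|D\|}\}\|\lessapprox\delta,\qquad\mathbb E\|\Pi\{\Gamma[D]-M_{\|D\|}\}-\bar w_{\|D\|}D\|^2\lessapprox\delta^2.$$

*Proof.* Both $M_u$ and $uw_u=\mathbb E_Z\{Z\Gamma(x,uZ)\}$ are $B$-Lipschitz in $u$. Removing the constant term of $D$ therefore costs $O(\delta)$, and we assume $\int D=0$. It suffices to prove

$$\big\|\mathbb E\big[\psi\,(\Gamma[D]-M_{\|D\|})-\langle\psi,D\rangle w_{\|D\|}\big]\big\|\lessapprox\delta\tag{6}$$

for every random additive $\psi$ with $\mathbb E\|\psi\|^2\le1$. Indeed, $\psi=1$ gives the first claim. Integrating over $x$ and optimizing over $\psi$ gives the second.

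*Step 1: reduction to one frequency.* If $R\ge(\|D\|+\delta)\log^2n$, then $\|\psi\mathbb 1\{|D|>R\}\|$ is a negligible multiple of $\|\psi\|$. To see this, treat each $\psi_j$ separately and apply Bernstein's inequality to $D-D_j$. Hence the event $\|D\|\le\delta$ contributes $\lessapprox\delta$ to (6). Since $\|D\|\le\sqrt n\,\delta$, a dyadic decomposition lets us assume that $\psi=0$ unless $T<\|D\|\le2T$, for a fixed $T\ge\delta$.

Take $R=3T\log^2n$. At negligible cost, replace $\Gamma(x,\cdot)$ by the $4R$-periodic function obtained by reflection at $\pm R$. Then replace this by its Fejér mean with frequencies $|\omega|\le1/(2\delta)$. The uniform error is $\lessapprox\delta$, and the Lipschitz constant is preserved. Now

$$\Gamma(x,y)=\sum_\omega c_\omega(x)e^{i\omega y},\qquad\omega\in\tfrac{\pi}{2R}\mathbb Z,\qquad\sum_\omega\omega^2|c_\omega(x)|^2\le B^2.$$

Put

$$\chi=e^{i\omega D}-e^{-\omega^2\|D\|^2/2},\qquad\Xi_\omega=\psi\chi-i\omega e^{-\omega^2\|D\|^2/2}\langle\psi,D\rangle.$$

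By Cauchy–Schwarz, the square of the left side of (6) is at most $B^2\sum_{\omega\ne0}\omega^{-2}\|\mathbb E\Xi_\omega\|^2$. As $\sum_{\omega\neq0}\omega^{-2}\lesssim R^2$, it remains to prove

$$\|\mathbb E\Xi_\omega\|\lessapprox\delta/T.\tag{7}$$

*Step 2: the case $|\omega|T>\log n$.* Terms containing the Gaussian factor are negligible. With an independent copy $(\psi',D')$,

$$\|\mathbb E\psi e^{i\omega D}\|^2=\mathbb E\int\psi\psi'e^{i\omega(D-D')}.$$

A centered variable with $|\xi|\le1$ satisfies $|\mathbb Ee^{i\xi}|\le e^{-c\mathbb E\xi^2}$. Expand $\psi\psi'$ into terms involving at most two coordinates, and apply this bound to the remaining coordinates. The integral is a negligible multiple of $\|\psi\|\|\psi'\|$ when $\|D-D'\|\ge T/2$.

Otherwise, if $\psi\ne0$, we have $\langle D',D\rangle\ge T\|D\|/2$. Given $(\psi,D)$, this has probability at most $4\delta^2/T^2$. Bounding the integral by $(\|\psi\|^2+\|\psi'\|^2)/2$ and using symmetry proves (7).

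*Step 3: the case $|\omega|T\le\log n$.* We first bound the mean over $x$. Lindeberg's replacement argument gives $|\int\chi|\lesssim|\omega|^3\delta T^2\lessapprox|\omega|\delta$. Also

$$\int\psi_je^{i\omega D}=\int e^{i\omega(D-D_j)}\cdot\int\psi_j(e^{i\omega D_j}-1).$$

The first factor differs from $e^{-\omega^2\|D\|^2/2}$ by $\lessapprox|\omega|\delta$. The second equals $i\omega\langle\psi_j,D_j\rangle+O(\omega^2\delta\|\psi_j\|\|D_j\|)$. Summing over $j$ yields $|\int\Xi_\omega|\lessapprox|\omega|\delta\|\psi\|$.

For the variance over $x$, replace $x_j$ by an independent $x_j'$, and put $\Delta_j=D_j(x'_j)-D_j(x_j)$. Apart from terms free of $x_j'$, the new value of $\psi\chi$ is

$$i\omega\psi(x)e^{i\omega D(x)}D_j(x'_j)+\chi(x)\psi_j(x'_j)+e_j,$$

where $|e_j|\le\omega^2|\psi(x)|\Delta_j^2+2|\omega|\delta|\psi_j(x_j')-\psi_j(x_j)|$. Since $\psi-\psi_j$ is independent of $\Delta_j$,

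$$\sum_j\iint|e_j|^2\lesssim(\omega^4\delta^2T^2+\omega^2\delta^2)\|\psi\|^2.$$

The Efron–Stein inequality now gives

$$\operatorname{Var}_x(\mathbb E\psi\chi)\lessapprox\omega^2\int\|\mathbb E[\psi(x)e^{i\omega D(x)}D]\|^2dx+\sum_{\phi_\lambda\ne1}\|\mathbb E\psi_\lambda\chi\|^2+\omega^2\delta^2.$$

The hypothesis on $D$ implies $\|\mathbb E\xi D\|^2\le\delta^2\mathbb E|\xi|^2$ for random scalars $\xi$. So the first term is at most $\omega^2\delta^2$.

The second term vanishes when $\psi$ is constant in $x$. Together with the bound on the mean, this special case proves $\|\mathbb E\xi\chi\|^2\lessapprox\omega^2\delta^2\mathbb E\xi^2$ for scalars $\xi$ that vanish outside our dyadic range. Apply it with $\xi=\psi_\lambda$ and sum over $\lambda$. This bounds the second term in general, and (7) follows. ∎

From now on, condition on the first three subsamples and on $P\in\mathcal C$. Then $P\sim\pi'$. Let $O^1,\dots,O^n$ be the fourth subsample. We write $O_2(\eta)$ for a random number or function whose squared norm has expectation $\lessapprox\eta^2$ under this joint law.

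Let $f^{[k]}$ be $\Pi_kf$ with its coefficients rounded to multiples of $n^{-3}$. Put $a=B\nu$ and

$$W=\Big(f-f^\circ,\ \big(\sqrt a\,[\mathbb 1\{\,\cdot<f_\lambda\}-\mathbb 1\{\,\cdot<f^\circ_\lambda\}]\big)_{\lambda\text{ coarse}}\Big).$$

The blocks indexed by $\lambda$ belong to $L_2(\mathbb R)$, and $W$ lies in the Hilbert direct sum. By Lemma B.1(a) and Cauchy–Schwarz,

$$\|W\|^2=\|f-f^\circ\|^2+a\sum_{\lambda\text{ coarse}}|f_\lambda-f^\circ_\lambda|\lessapprox\sigma^2.$$

**Lemma B.3 (Pinning).** *There are a nonrandom $N<n$, a $\sigma$-field $\mathcal T$ generated by $O^1,\dots,O^N$ and by functions of these and $P$, and a $\mathcal T$-measurable $t\ge0$, with the following properties. Here $S=\mathbb E[f\mid\mathcal T]$ and $I$ denotes mutual information.*

(a) *The covariance of $W$ given $\mathcal T$ has operator norm at most $\eta^2$.*

(b) *$|\,\|f-S\|-t\,|\le2\eta$.*

(c) *$I(\mathcal T;O^{N+1}\mid O^1,\dots,O^N)\lessapprox\eta^2$, and $I(f^{[k]};O^{N+1}\mid\mathcal T)\lessapprox\kappa_k$ for $k_0\le k\le k_1$.*

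*Proof.* Reveal the observations one at a time. Before each observation, apply the following rules until neither applies. Conditional moments refer to everything revealed so far.

* If the covariance of $W$ has a unit eigenvector $v$ with eigenvalue above $\eta^2$, reveal $\lfloor\langle W,v\rangle/\eta\rfloor$.
* If no center $c$ has been set, or the conditional mean of $f$ is farther than $\eta$ from $c$, set $c$ to this mean. Then reveal $t=\eta\lfloor\|f-c\|/\eta\rfloor$.

Each round terminates, because every nonconstant answer shrinks the finite support. Let $\mathcal T_N$ be the information available just before $O^{N+1}$. Properties (a) and (b) hold for every $N$.

Under the first rule, the martingale of conditional means of $W$ has an increment of conditional variance at least $3\eta^2/4$. Between two uses of the second rule, the conditional mean of $f$ moves by more than $\eta$. By orthogonality of martingale increments, the expected number of answers is $\lessapprox1+\sigma^2/\eta^2$. Each answer has at most $n$ possible values.

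Let $Q$ be the product of the successive conditional probabilities of the answers. Factoring the joint law of observations and answers in chronological order gives

$$\prod_{N<n}\frac{p(O^{N+1}\mid\mathcal T_N)}{p(O^{N+1}\mid O^1,\dots,O^N)}=\frac{\mathbb P(\text{answers}\mid O^1,\dots,O^n)}{Q}\le\frac1Q.$$

Taking expected logarithms and using (3),

$$\sum_{N<n}I(\mathcal T_N;O^{N+1}\mid O^1,\dots,O^N)\lessapprox1+\sigma^2/\eta^2\lesssim n\eta^2.$$

By the chain rule, $\sum_NI(f^{[k]};O^{N+1}\mid\mathcal T_N)$ is at most the entropy of $f^{[k]}$, which is $\lessapprox n\kappa_k$. There are $O(\log n)$ such sums. Dividing each by its bound, adding, and averaging over $N$ gives one $N$ satisfying (c). ∎

Write $\mathbb E_{\mathcal T}$ for conditional expectation, and put $F^{\mathcal T}=\mathbb E_{\mathcal T}F$ and $\Gamma=\mathbb E_{\mathcal T}G$. Pinsker's inequality and Lemma B.3(c) give

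$$\sup_y|F^{\mathcal T}(\cdot,y)-\bar F(\cdot,y)|=O_2(\eta).\tag{8}$$

**Lemma B.4.** *We have $\mathbb E_{\mathcal T}\Gamma[f]=O_2(\eta)$.*

*Proof.* Let $F^k=\mathbb E[F\mid\mathcal T,f^{[k]}]$ for $k_0\le k\le k_1$. Put $F^{k_0-1}=F^{\mathcal T}$ and $f^{[k_0-1]}=f^\circ$.

Since $F[f]=\tau$ and $\|f-f^{[k_1]}\|\lesssim\eta$, we have $\|F^{k_1}[f^{[k_1]}]-\tau\|\lesssim\eta$, and hence $\|F^{k_1}[f]-\tau\|\lesssim\eta$. By the tower property, $\mathbb E_{\mathcal T}(F^{k-1}-F^k)[f^{[k-1]}]=0$. After telescoping, it therefore suffices to show that each

$$J_k=(F^{k-1}-F^k)[f]-(F^{k-1}-F^k)[f^{[k-1]}]$$

is $O_2(\eta)$.

Let $p_k(x,\cdot)$ be the density of $F^k(x,\cdot)$, and let $h_k^2(x)=\int(\sqrt{p_k}-\sqrt{p_{k-1}})^2dy$. Both densities are at most $B$, so Cauchy–Schwarz gives

$$J_k^2\le4B\,|f-f^{[k-1]}|\,h_k^2.$$

Squared Hellinger distance is at most Kullback–Leibler divergence. Thus

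$$\mathbb E\int h_k^2\le I(f^{[k]};O^{N+1}\mid\mathcal T,f^{[k-1]})\lessapprox\kappa_k.$$

Essentially, $|f-f^{[k-1]}|\lessapprox b_k$ for $k>k_0$, and $|f-f^\circ|\lessapprox\varsigma$. Therefore $\mathbb E\|J_k\|^2\lessapprox\sigma^3+\varsigma\sigma^2\lesssim\eta^2$. ∎

Define $M_u$ and $\bar w_u$ as in Lemma B.2, for the function $(x,y)\mapsto\Gamma(x,S(x)+y)$. Then $1/B\le\bar w_u\le B$.

**Lemma B.5.** *There is a decomposition $f=S+D+A$ such that $S+D$ is regular, $\max_j\|D_j\|_\infty\lessapprox\alpha$, and*

$$A=O_2(\eta),\qquad M_t=O_2(\eta),\qquad\Pi\Gamma[S+D]=\bar w_t(f-S)+O_2(\eta).$$

*Proof.* Let $\operatorname{clip}$ denote truncation to $[-a,a]$. For each coarse $\lambda$, use the intermediate value theorem to choose a $\mathcal T$-measurable $c_\lambda$ such that

$$A_\lambda=f_\lambda-c_\lambda-\operatorname{clip}(f_\lambda-c_\lambda)$$

has conditional mean zero. Put $A=\sum A_\lambda\phi_\lambda$ and $D=f-S-A$. The coarse coefficients of $D$ are

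$$D_\lambda=\operatorname{clip}(f_\lambda-c_\lambda)-\mathbb E_{\mathcal T}\operatorname{clip}(f_\lambda-c_\lambda).$$

They are bounded by $2a$, and the other coefficients are those of $f-S$. This gives the regularity and the supremum bound. It also gives

$$\langle A,D\rangle\ge0,\qquad\mathbb E_{\mathcal T}\langle A,D\rangle=a\,\mathbb E_{\mathcal T}\sum_\lambda|A_\lambda|.\tag{9}$$

We have $\operatorname{clip}(z-c)=-a+\int_{c-a}^{c+a}\mathbb 1\{y<z\}\,dy$. So $D$ is the image of $W-\mathbb E_{\mathcal T}W$ under a $\mathcal T$-measurable linear map of norm at most $\sqrt2$. By Lemma B.3(a), the conditional covariances of $D$ and $A$ have operator norms $O(\eta^2)$. Lemma B.2 therefore applies conditionally, with $\delta\lessapprox\eta$, and gives

$$\Pi\Gamma[S+D]=\Pi M_{\|D\|}+\bar w_{\|D\|}D+e,\qquad\mathbb E_{\mathcal T}\|e\|^2\lessapprox\eta^2.\tag{10}$$

Now use Lemma B.1(c), and Lemma B.1(b) with $g=f$, $g'=f^\circ$ and $k=k_0$. Average over $P'$ drawn from the conditional law given $\mathcal T$. This shows that $\Pi_{k_0}\Gamma[f]$ is a function with coefficients bounded by $\nu$, plus a remainder $e'$ with $\|e'\|\lessapprox\eta$. Since the slopes of $\Gamma$ are at least $1/B$,

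$$\begin{aligned}B^{-1}\|A\|^2&\le\langle A,\Gamma[f]-\Gamma[S+D]\rangle\\&\le\nu\sum_\lambda|A_\lambda|-\bar w_{\|D\|}\langle A,D\rangle-\langle A,M_{\|D\|}\rangle+\|A\|(\|e\|+\|e'\|).\end{aligned}\tag{11}$$

By (9) and $a=B\nu$, the first two terms on the last line have a nonpositive sum in conditional mean.

For the third term, note that $\mathbb E_{\mathcal T}\langle A,M_t\rangle=0$ and $|\,\|D\|-t\,|\le\|A\|+2\eta$. Both $\|D\|$ and $t$ are at most one. For the $O(\log n)$ radii $\ell=2^i\eta\le2$, put

$$Q_\ell=\frac1\ell\int_{u>0,\ |u-t|\le\ell}|\langle A,\partial_uM_u\rangle|\,du.$$

As $|\partial_uM_u|\le B$, the covariance bound for $A$ gives $\mathbb E_{\mathcal T}Q_\ell^2\lesssim\eta^2$. Moreover,

$$|\langle A,M_{\|D\|}-M_t\rangle|\le2(\|A\|+2\eta)\max_\ell Q_\ell.$$

Taking conditional means in (11) now yields $\mathbb E_{\mathcal T}\|A\|^2\lessapprox\eta(\mathbb E_{\mathcal T}\|A\|^2)^{1/2}+\eta^2$. Thus $A=O_2(\eta)$ and $\|D\|=t+O_2(\eta)$.

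The first claim of Lemma B.2 then gives $M_t=\mathbb E_{\mathcal T}\Gamma[f]+O_2(\eta)$, which is $O_2(\eta)$ by Lemma B.4. The last assertion follows from (10), because $M_u$ and $u\bar w_u$ are Lipschitz in $u$. ∎

## C PROOF OF THEOREM 3.1

Using $6n$ observations instead of $n$ changes $\eta$ only by a constant factor. We analyze Algorithm 1 and then remove the prior.

**Step 1: the center is determined by $t$.** The slopes of $\bar G$ lie in $[1/B,B]$. So $q_u$ is well defined, and $|q_u-q_v|\le B^2|u-v|$ pointwise. Write $Y_u=q_u+uZ$. The defining equations of $q_u$ and $q_v$ give

$$(u-v)\{\theta(u)-\theta(v)\}=\mathbb E_Z\langle Y_u-Y_v,\bar G[Y_u]-\bar G[Y_v]\rangle\ge(u-v)^2/B.$$

As $\theta$ is continuous and $\theta(0)=0$, it has a $B$-Lipschitz inverse on $[0,\infty)$.

By (8) and Lemma B.5, $\mathbb E_Z\bar G[S+tZ]=M_t+O_2(\eta)=O_2(\eta)$. Also $t\bar w_t=\int\mathbb E_Z\{Z\,\Gamma[S+tZ]\}$. Hence

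$$q_t=S+O_2(\eta),\qquad\theta(t)=t\bar w_t+O_2(\eta).\tag{12}$$

**Step 2: a quadratic functional determines $t$.** Recall that $g=\mathrm{Cl}(q_0)$, and let $\Theta=\|\Pi_{k_1}(\bar F-F)[g]\|$. We claim that

$$\Theta=t\bar w_t+O_2(\eta).\tag{13}$$

Put $g^\sharp=\mathrm{Cl}(S+q_0-q_t)$. Clipping is a contraction in each coefficient, so $g-g^\sharp=O_2(\eta)$ by (12). The coefficients of $g^\sharp-\Pi_{k_1}S$ are dominated by those of $q_0-q_t$, a function bounded by $B^2t$. Therefore $g^\sharp-\Pi_{k_1}S$ has norm $O(t)$ and components bounded by $O(t\log n)$. By (1), essentially,

$$|g^\sharp-(S+D)|\lessapprox\ell,\qquad\text{where }\ell=\|f-S\|+\|A\|+\eta.$$

Apply Lemma B.1(b) to $g^\sharp$ and $S+D$, and average over $P'$ given $\mathcal T$. Combine the result with (8), Lemma B.5 and $\|G[S+D]\|\le B\|A\|$. We obtain

$$\Pi_{k_1}(\bar F-F)[g]=V+R+O_2(\eta),\qquad V=\bar w_t\Pi_{k_1}(f-S),$$

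where $R\in\mathcal A_{k_1}$ and $\|\Pi_kR\|\lessapprox\sqrt{\ell\kappa_k}+\eta$ for $k_0\le k\le k_1$.

By (3), $\|R\|^2\lessapprox\ell\eta$. The part of $V$ at a level $k>k_0$ has norm $\lesssim\min(\ell,b_k)$, and its coarse part has norm $\lessapprox\min(\ell,b_{k_0})$. Using $\min(\ell,b_k)\le\sqrt{\ell b_k}$,

$$|\langle V,R\rangle|\lessapprox\sum_{k=k_0}^{k_1}\big(\ell\sqrt{b_k\kappa_k}+\ell\eta\big)\lessapprox\ell\eta.$$

Since $\ell\lesssim\|V\|+\|A\|+\eta$, it follows that

$$\big|\,\|V+R\|^2-\|V\|^2\big|\lessapprox\eta\|V\|+(\|A\|+\eta)^2.$$

For nonnegative numbers, $|x^2-y^2|\le uy+v^2$ implies $|x-y|\le u+v$. Thus $\|V+R\|=\|V\|+O_2(\eta)$. Finally $\|V\|=t\bar w_t+O(\eta)$ by Lemma B.3(b), which proves (13).

**Step 3: estimation of the functional.** Condition on $P$ and the first four subsamples. The two averages in Algorithm 1 are independent. They have a common mean of norm $\Theta$, and covariance operators of norm at most $1/n$. Hence $\mathbb EU=\Theta^2$ and, by (3),

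$$\operatorname{Var}U\lesssim\Theta^2/n+d2^{k_1}/n^2\lesssim\Theta^2\eta^2+\eta^4.$$

The squared error of $\sqrt{\max(U,0)}$ is at most both $|U-\Theta^2|$ and $|U-\Theta^2|^2/\Theta^2$. Use the first bound when $\Theta\le\eta$ and the second otherwise. This shows that $\sqrt{\max(U,0)}=\Theta+O_2(\eta)$.

By (12) and (13), $\widehat t=t+O_2(\eta)$ and $q_{\widehat t}=S+O_2(\eta)$. Lemma B.5 then gives

$$\max_j\|(\Pi q_{\widehat t})_j-f_j\|\le\|q_{\widehat t}-S\|+\|A\|+\max_j\|D_j\|=O_2(\eta).$$

**Step 4: removal of the prior.** Fix a finite $\eta$-net of the class of admissible components, and replace each estimated component by its nearest net point. The error remains $O_2(\eta)$. The loss is now bounded, so the event $P\notin\mathcal C$ contributes only $O(n^{-2})$. Thus every finitely supported prior has Bayes risk $\lessapprox\eta^2$, with constants independent of the prior.

The randomized rules with this finite action set form a convex, weak-star compact subset of a finite product of $L_\infty$ spaces. Every law in $\mathcal P$ has a Lebesgue density, so the Bayes risk is continuous and affine in the rule. It is also affine in the prior. Under these conditions, the minimum over rules and the supremum over priors can be exchanged (Fan, 1953). Hence one rule has risk $\lessapprox\eta^2$ for every $P\in\mathcal P$. The loss is convex, so averaging over the randomization gives a nonrandomized estimator. ∎

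## D SUPPLEMENTARY LEMMA FOR THEOREM 3.2

Assume $\log^8n\le d\le n$. Let $m\ge1$ be an integer, let $p=(d-1)m$, and let $0<s\le1/\log n$. Fix a smooth $\varphi$ supported in $(0,1)$, with mean zero and norm one. For $\beta\in\{\pm1\}^p$, put

$$g_\beta(x)=\frac s{\sqrt{d-1}}\sum_{j=2}^d\sum_{l=1}^m\beta_{jl}\,\varphi(mx_j-l+1).$$

In the linear model, use $m=1$ and $\varphi(z)=\sqrt{12}(z-\frac12)$ instead. In both cases $\langle g_\beta,g_{\beta'}\rangle=s^2\beta^\top\beta'/p$, and the components are bounded by $Cs/\sqrt d$.

Call $\beta,\beta'$ *aligned* if $|\beta^\top\beta'|>p/2$. For a uniform $\beta$ and an independent $\beta'$, alignment has probability at most $2e^{-p/8}$.

Let $L=\min(\tau,1-\tau)/4$. Let $H$ equal one on $[-3L,3L]$, vanish outside $[-4L,4L]$, and be linear in between. Put $\bar g_\beta=g_\beta\mathbb 1\{|g_\beta|\le L/4\}$. By Hoeffding's inequality, $\bar g_\beta=g_\beta$ essentially.

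For an amplitude $0<a\le1$, put $h=s/\log^3n$ and

$$K(y)=\frac{ah}8\cos(y/h)\,\chi(y/s),\qquad\zeta(x_1)=\frac{ah}8\Big(x_1-\frac12\Big),\qquad\psi=-\frac{\zeta}{K(\zeta)},$$

where $\chi(z)=e^{1-1/(1-z^2)}\mathbb 1\{|z|<1\}$. For large $n$ we have $|K'|\le a/4$ and $|\psi|\le1$. Since $K$ is even, $\int\psi=0$.

**Lemma D.1.** *If $\beta,\beta'$ are not aligned and $J$ is $K$ or $K'$, then $\int J(y-\bar g_\beta)J(y-\bar g_{\beta'})\,dx$ is negligible, uniformly in $y$.*

*Proof.* We may remove the bars. The standard bump $\chi$ satisfies $|\widehat\chi(\xi)|\lesssim e^{-c\sqrt{|\xi|}}$. Hence $\int|\widehat J|\lesssim1$, and the part of this integral outside the band $1/(2h)\le|\omega|\le2/h$ is negligible.

For $\omega,\omega'$ in the band, the components of $\omega g_\beta+\omega'g_{\beta'}$ are bounded by $C\log^3n/\sqrt d\le1$. Its squared norm is at least $(\omega^2+\omega'^2)s^2/2\ge\frac14\log^6n$. By independence of the coordinates,

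$$\Big|\int e^{i(\omega g_\beta+\omega'g_{\beta'})}\Big|\le e^{-c\log^6n}.$$

Fourier inversion of both factors completes the proof. ∎

## E PROOF OF THEOREM 3.2

We specify laws by conditional densities of $Y$ on $[-\tau,1-\tau]$.

**The term $\alpha$.** If $\|f_1\|_\infty\le L/4$, the density $1-f_1(x_1)H'(y)$ has $\tau$-quantile $f_1(x_1)$. The Kullback–Leibler divergence between two such laws is at most a constant times the squared $L_2$ distance of their quantile functions. The usual hypercube argument with centered bumps, or the two-point argument in the linear model, gives $\mathcal R(n,d)\gtrsim\alpha^2$ (Tsybakov, 2009, Chapter 2).

This suffices when $d<\log^8n$. Adding independent irrelevant covariates cannot reduce the risk, and $\eta\ge1$ at $d=n$. We may therefore assume $\log^8n\le d\le n$.

In each construction below, we produce two mixtures of $n$-fold product laws whose total variation distance tends to zero. The first component is $0$ under one mixture and $\zeta$ under the other. This implies $\mathcal R(n,d)\gtrsim\|\zeta\|^2\asymp a^2h^2$.

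The densities are written with $\bar g_\beta$, and all lie between $1/2$ and $3/2$. On the negligible set where $\bar g_\beta\ne g_\beta$, replace the conditional law by the uniform law on $f_0(x)+[-\tau,1-\tau]$, where $f_0$ is the intended additive quantile function. This puts each law in $\mathcal P$ and changes the mixtures negligibly.

**The term $\gamma$.** Take

$$m=\lceil(dn^2)^{1/(4r+1)}\rceil,\qquad s=\min(\gamma,1)/\log n,\qquad a=1.$$

Then $g_\beta$ satisfies Assumption 2.1 and $ns^2=o(\sqrt p)$. Define

$$p_0(y\mid x)=1+\psi(x_1)K'(y),\qquad p_\beta=p_0-e_\beta(x)H'(y),\qquad e_\beta=\bar g_\beta+\psi K(\bar g_\beta).$$

For $|y|\le3L$, the two distribution functions are $\tau+y+\psi K(y)$ and $\tau+y+\psi K(y)-e_\beta$. Their $\tau$-quantiles are $\zeta$ and $\bar g_\beta$.

The supports of $K'$ and $H'$ are disjoint. So one plus the chi-squared divergence of the uniform mixture of the $p_\beta^{\otimes n}$ from $p_0^{\otimes n}$ equals

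$$\mathbb E_{\beta,\beta'}\big(1+c_H\langle e_\beta,e_{\beta'}\rangle\big)^n,\qquad c_H=\int H'^2.$$

Since $\int\psi=0$, Lemma D.1 shows that $\langle e_\beta,e_{\beta'}\rangle$ differs negligibly from $s^2\beta^\top\beta'/p$ for pairs that are not aligned. For all pairs it is $O(s^2)$. The expectation is therefore at most

$$(1+o(1))\exp\Big(\frac{c_H^2n^2s^4}{2p}\Big)+2\exp(Cns^2-p/8)=1+o(1).$$

This proves $\min(\gamma,1)^2\lessapprox\mathcal R(n,d)$.

**The term $\sigma^{3/2}$.** Take

$$m=\lceil n^{1/(2r+1)}\rceil,\qquad s=\min(\sigma,1)/\log n,\qquad a=\sqrt s.$$

Again $g_\beta$ satisfies Assumption 2.1, and now $ns^2=o(p)$. Consider the densities

$$u_\beta=1-\bar g_\beta(x)H'(y),\qquad u_\beta+\psi(x_1)v_\beta,\qquad\text{where }v_\beta=K'(y-\bar g_\beta(x)).$$

Their $\tau$-quantiles are $\bar g_\beta$ and $\bar g_\beta+\zeta$. Let $Q_0$ and $Q_1$ be the corresponding uniform mixtures of product laws.

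After deleting $X_1^1,\dots,X_1^n$, the data have the same law under $Q_0$ and $Q_1$. Under $Q_0$, the deleted variables are uniform and independent of everything else. Under $Q_1$, let $\mu$ be the posterior of $\beta$ given all observations but the $i$th. The density of $X_1^i$ given all the remaining data is then

$$1+\psi(x_1)\frac{\mathbb E_\mu v_\beta}{\mathbb E_\mu u_\beta},$$

where $u_\beta$ and $v_\beta$ are evaluated at the other entries of observation $i$. Apply the chain rule, then convexity of the Kullback–Leibler divergence, then its chi-squared upper bound. As $u_\beta\ge1/2$, this gives

$$\mathrm{KL}(Q_1,Q_0)\le2n\,\mathbb E\iint(\mathbb E_\mu v_\beta)^2\,dx\,dy=2n\,\mathbb E\iint v_\beta v_{\beta'}\,dx\,dy.\tag{14}$$

Here $\beta$ is the true sign vector and $\beta'$ is a further draw from $\mu$.

It remains to bound the probability of alignment. Replace the $n-1$ observations by uniform points of $[0,1]^d\times[-\tau,1-\tau]$, keeping the same rule for drawing $\beta'$. Then $\beta'$ is independent of $\beta$, so alignment has probability at most $2e^{-p/8}$. Relative to this reference law, the likelihood ratio of the actual observations given $\beta$ has second moment at most

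$$\Big(1+c_Hs^2+\int K'^2\Big)^{n-1}\le e^{Cns^2},$$

because $\int K'^2\lesssim a^2s=s^2$. By Cauchy–Schwarz, the actual probability of alignment is at most $(2e^{Cns^2-p/8})^{1/2}$, which is negligible. Lemma D.1 now shows that (14) tends to zero.

Pinsker's inequality gives $\min(\sigma,1)^3\lessapprox\mathcal R(n,d)$. Combining the three terms proves the theorem. ∎

## F RELATED WORKS

### F.1 Review of Additive Models

Stone (1985) established univariate rates for additive mean regression in fixed dimension. Sadhanala and Tibshirani (2019) obtained the rate $dn^{-2r/(2r+1)}$ for the whole function under product designs. Ferrere et al. (2026) treat growing dimension under dependent designs. Gregory et al. (2021) prove componentwise oracle results in sparse mean models.

For quantiles, Horowitz and Lee (2005) obtain an oracle result, and Lee et al. (2010) analyze backfitting. Both work in fixed dimension with smooth conditional densities. Kato (2011) and Sherwood and Wang (2016) study penalized estimators in high-dimensional sparse models.

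### F.2 Review of Quantile Regression with Many Parameters

He and Shao (2000), Belloni et al. (2019) and Pan and Zhou (2021) study Bahadur representations in growing dimension under smoothness of the density. In the last two papers, the quantity $(d/n)^{3/4}$ appears, up to logarithms, as an upper bound on a remainder for the check-loss minimizer. Theorem 3.2 shows that, under bounded densities, no estimator can avoid it. Theorem 3.1 shows that it is attainable for $d\ge\sqrt n$ without any smoothness.

Recent work on fixed-effects quantile regression includes Chiang and Wu (2026) and Arellano et al. (2026). It concerns the related incidental parameter problem for particular panel estimators.
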